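# Minimax sampling scores for linear regression when the noise-to-signal ratio is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $m$ noisy measurements of a linear model with a known data matrix. Chen, Varma, Singh and Kovačević found the best sampling scores for one estimator and showed that they depend on the noise-to-signal ratio, which is rarely known. They left open the optimal combination of an estimator and an efficient sampling strategy. We solve this problem, with the sharp leading constant, for every data matrix whose effective dimension is small compared with $m$. A semidefinite program gives the minimax mean square error over all estimators and all active sampling strategies. An efficient strategy with two rounds of sampling attains this error within a factor $1+\varepsilon$, plus a term of order $\sigma^2/m$, without knowing the signal strength or the noise level $\sigma$. The second round is necessary: with $p$ coefficients and samples fixed in advance, the best factor in the worst case is $(1+o(1))\ln p$.

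## I. Introduction

When responses are costly, only a few rows of a data matrix can be measured. A common approach assigns a score to each row and allocates measurements in proportion to the scores. Leverage scores are the usual choice for approximating least squares [2], but they are not always better than uniform scores statistically [3].

For noisy linear regression, Chen et al. [1] optimized the scores of an estimator called sampled projection. When the columns are orthonormal, their scores move from the leverage scores to their square roots as the noise-to-signal ratio (NSR) grows. They noted two limitations: the scores are optimal for that estimator only, and computing them requires the NSR.

In experimental design, nearly optimal sampling sets can now be computed for least squares [4–6] and for a given prior or ridge parameter [7, 8]. Unbiased designs for arbitrary responses are also known [9]. These methods either do not trade bias against variance or take the tradeoff as an input.

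In minimax estimation, Pinsker [10] found the sharp risk over ellipsoids in white noise, and [11] attained it adaptively. For a general but prescribed sampling distribution, [12] determines the risk up to a universal constant. The closest sharp result we know that also optimizes the sampling is Efromovich's sequential design for univariate Sobolev classes [13]. Active sampling does not improve the rates for several known smoothness classes [14, 15], and two rounds suffice for maximum likelihood estimation in fixed dimension [16].

In this paper we optimize the sampling strategy and the estimator together, for an arbitrary data matrix. There are three results: (1) we determine the minimax error over all active strategies, including its constant; (2) we attain it efficiently in two rounds without knowing the NSR; and (3) we show that one round loses a factor $(1+o(1))\ln p$ in the worst case. The constants in the first two results do not depend on the size, coherence or conditioning of the matrix.

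Several ingredients are known. The sum-of-norms form of a design problem goes back to Elfving (see [17]), and we use the duality between linear minimax and Bayes estimation [18], selection by unbiased risk estimation [19], and spectral sparsification [20, 21]. The new step is to show that all candidate designs can be compared with a small fraction of the budget, even when they use different rows. We modify each candidate so that its variance is spread over many directions. Its risk is then much cheaper to estimate than the signal itself.

## II. Background

Let $X\in\mathbb R^{n\times p}$ be known, with rows $x_l^T$, and let $\beta\in\mathbb R^p$ be unknown. Measuring row $l$ returns
$$y=x_l^T\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),\quad \sigma>0 .$$
A row may be measured repeatedly, with independent noise each time.

A *strategy* makes at most $m$ measurements and returns an estimate $\widehat f$ of $A\beta$, where $A$ is a given matrix. It may be randomized. An *active* strategy may choose each row using all earlier responses. A *one-round*, or experimentally designed, strategy chooses all rows in advance. A *two-round* strategy chooses a second batch after seeing the first.

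For weights $w\ge0$, write $M(w)=\sum_l w_lx_lx_l^T$. We scale $A$ so that
$$A^TA\preceq M(\pi^0)\tag{1}$$
for some probability vector $\pi^0$. For the *predictor*, $A=X/\sqrt n$ and $\pi^0$ is uniform. For the *estimator*, $X$ has full column rank and $A$ is a multiple of $I$. With this scaling,
$$\tau=\sigma^2/m$$
is the error of estimating a single parameter. For example, least squares under uniform allocation has prediction error $p\tau$ when $X$ has rank $p$.

Our benchmark is the minimax mean square error (MSE)
$$R^*(\rho,\sigma)=\inf_{\text{active strategies}}\ \sup_{\|\beta\|\le\rho}\mathbb E\|\widehat f-A\beta\|^2 .$$
The strategies in this infimum know $\rho$ and $\sigma$, hence $\mathrm{NSR}=\sigma^2/\rho^2$, and have unlimited computing power.

To cover high dimensions as well, fix $\nu\ge0$ and an *effective dimension* $d\ge1$ such that
$$\operatorname{Tr}\big[M(\pi)\,(M(\pi)+\tfrac{\nu}{m}I)^\dagger\big]\le d\quad\text{for all probability vectors }\pi .\tag{2}$$
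Our guarantees hold whenever $\mathrm{NSR}\ge\nu$. **The choice $\nu=0$, $d=p$ is always valid and covers every NSR.** If $\nu>0$ and all rows lie within distance $\delta$ of a $k$-dimensional subspace, then $d=k+m\delta^2/\nu$ is valid. Thus, for fixed $\nu>0$ and rows in a fixed compact subset of a Hilbert space, as in kernel regression, $d=o(m)$ uniformly in $n$ and $p$.

For matrices, $\|\cdot\|$ is the operator norm. We write $C$ for absolute constants and $C_\varepsilon$ for constants bounded by a fixed polynomial in $1/\varepsilon$.

## III. Proposed Method

### A. Problem Formulation

For a matrix $G$ with columns $g_1,\dots,g_n$, define
$$|G|=\sum_l\|g_l\|,\qquad \Sigma(G,w)=\sum_{l:\,w_l>0}\frac{g_lg_l^T}{w_l},$$
where we require $g_l=0$ whenever $w_l=0$.

Suppose row $l$ could be measured $m\pi_l$ times. Applying $G$ to the averaged responses would give mean $GX\beta$ and covariance $\tau\Sigma(G,\pi)$. By Cauchy–Schwarz, $\operatorname{Tr}\Sigma(G,\pi)\ge|G|^2$, with equality for
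$$\pi_l=\|g_l\|/|G| .$$
We call these the *scores of $G$* (they are arbitrary if $G=0$). Balancing bias and variance gives the semidefinite program
$$\Phi(\rho,\sigma)=\min_G\ \rho^2\|A-GX\|^2+\tau|G|^2 .\tag{3}$$

Its solution depends on the NSR, so we prepare a list of candidates. Fix $0<\varepsilon\le1/12$. Put $v_j=(1+\varepsilon)^{j-1}$, and let $J$ be the first index with $v_J\ge2d+1$. For $1\le j\le J$, let
$$G_j\in\arg\min\{\|A-GX\|:\ |G|^2\le v_j\},\tag{4}$$
and let $\pi^j$ be the scores of $G_j$. By (1), there is also a reference matrix $G_0$ with $G_0X=A$ and $\Sigma(G_0,\pi^0)\preceq I$; it is constructed in the Appendix.

The strategy has four steps. "Rounding" means turning scores into a sampling set by Lemma 2 below.

1. **Flatten.** For $j\ge1$, let $P_j$ project onto the eigenvectors of $\Sigma(G_j,\pi^j)$ with eigenvalue above $\varepsilon^{-2}$. Set
$$\widetilde G_j=(I-P_j)G_j+P_jG_0,\qquad \widetilde\pi^j=(1-\varepsilon)\pi^j+\varepsilon\pi^0 .$$
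Also set $\widetilde G_0=G_0$ and $\widetilde\pi^0=\pi^0$.

2. **First round.** Round the scores proportional to $\sum_{j=0}^J(j+1)^{-2}\widetilde\pi^j$ with budget $\varepsilon m$, and measure the resulting set twice. The two copies give estimates $z_j$ and $z_j'$ of $\widetilde G_jX\beta$ for $0\le j\le J$. Measure any one row another $\lceil\varepsilon m\rceil+1$ times, and let $\widehat\sigma^2$ be the unbiased sample variance.

3. **Select.** Choose $\hat\jmath\in\{1,\dots,J\}$ to minimize
$$\langle z_j-z_0,\ z_j'-z_0'\rangle+\widehat\sigma^2v_j/m .\tag{5}$$

4. **Second round.** Round $\widetilde\pi^{\hat\jmath}$ with budget $(1-6\varepsilon)m$, measure the resulting set, and return its estimate of $\widetilde G_{\hat\jmath}X\beta$.

The strategy uses neither $\rho$ nor $\sigma$. It solves $O(\varepsilon^{-1}\log 2d)$ semidefinite programs and otherwise uses polynomial-time linear algebra. We do not track numerical precision.

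### B. Statistical Analysis

The analysis gives:

- an oracle inequality for choosing scores and an estimator together (Lemma 3);
- the minimax MSE (Theorem 1);
- optimality of two rounds (Theorem 2); and
- the exact cost of using one round (Theorem 3).

All proofs are in the Appendix.

**Lemma 1 (flattening).** If $\operatorname{Tr}\Sigma(G_j,\pi^j)\le v_j$, then $\|(A-\widetilde G_jX)\beta\|\le\|(A-G_jX)\beta\|$ for all $\beta$, and
$$\operatorname{Tr}\Sigma(\widetilde G_j,\widetilde\pi^j)\le(1+3\varepsilon)v_j,\qquad \|\Sigma(\widetilde G_j,\widetilde\pi^j)\|\le2\varepsilon^{-2}.$$

**Lemma 2 (rounding).** Given scores $\pi$ and a budget $0<m'\le m$, one can compute a multiset of at most $(1+\varepsilon)m'+Cd/\varepsilon^2$ rows with the following property. For every $G$ supported on the support of $\pi$, one can compute a linear function $z$ of the responses such that, whenever $\sigma^2\ge\nu\|\beta\|^2$,
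$$\mathbb E\,(z-GX\beta)(z-GX\beta)^T\preceq\frac{\sigma^2}{(1-\varepsilon)m'}\,\Sigma(G,\pi).$$

**Lemma 3 (oracle inequality).** Let $m\ge Cd/\varepsilon^3$. Run Steps 1–4 on any list $(G_j,\pi^j,v_j)_{j=1}^J$ with
$$\operatorname{Tr}\Sigma(G_j,\pi^j)\le v_j,\qquad(1+\varepsilon)^{j-1}\le v_j\le m^2 .$$
The strategy makes at most $m$ measurements, and whenever $\sigma^2\ge\nu\|\beta\|^2$,
$$\mathbb E\|\widehat f-A\beta\|^2\le(1+C\varepsilon)\min_{1\le j\le J}\Big\{\|(A-G_jX)\beta\|^2+\tau v_j\Big\}+C_\varepsilon\tau .$$

In the theorems, $\varepsilon\in(0,1)$ is arbitrary, and the strategy is run with accuracy parameter $\varepsilon/C$. We first show that no active strategy can substantially improve on (3).

**Theorem 1.** For all $X,m,\rho,\sigma$,
$$R^*(\rho,\sigma)\ge(1-5\varepsilon)\Phi(\rho,\sigma)-\varepsilon^{-5}\tau .$$
If $m\ge C_\varepsilon d$ and $\sigma^2\ge\nu\rho^2$, then also
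$$R^*(\rho,\sigma)\le(1+\varepsilon)\Phi(\rho,\sigma)+C_\varepsilon\tau .$$

Combining this lower bound with Lemma 3 gives our main result.

**Theorem 2.** Let $m\ge C_\varepsilon d$. The two-round strategy satisfies
$$\sup_{\|\beta\|\le\rho}\mathbb E\|\widehat f-A\beta\|^2\le(1+\varepsilon)R^*(\rho,\sigma)+C_\varepsilon\frac{\sigma^2}{m}$$
simultaneously for all $\rho$ and $\sigma$ with $\sigma^2\ge\nu\rho^2$.

The additive term is the cost of a bounded number of parameters, and it cannot be deleted. Since $R^*(0,\sigma)=0$, deleting it would force $\widehat f=0$ almost surely at $\beta=0$, and then at every $\beta$ by absolute continuity.

**Corollary 1.** Consider any sequence of problems with $\sigma^2\ge\nu\rho^2$, $d/m\to0$ and $\Phi/\tau\to\infty$. Then $R^*/\Phi\to1$. For fixed $\varepsilon$, the worst-case MSE of the two-round strategy is at most $(1+\varepsilon+o(1))R^*$.

We next consider sampling sets fixed in advance, which is the setting of [1].

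**Theorem 3.**

(a) If $m\ge C_\varepsilon d$, there is an efficient one-round strategy such that, for all $\rho,\sigma$ with $\sigma^2\ge\nu\rho^2$,
$$\sup_{\|\beta\|\le\rho}\mathbb E\|\widehat f-A\beta\|^2\le(\ln d+3)\big[(1+\varepsilon)R^*(\rho,\sigma)+C_\varepsilon\tau\big].$$

(b) Fix $\varepsilon$ and any constant $C_0$. For all large $p$, there is a matrix $X$ with at most $p$ columns for which the predictor has the following property. For every $m\ge C_\varepsilon p$, every $\sigma$ and every one-round strategy, some $\rho$ satisfies
$$\sup_{\|\beta\|\le\rho}\mathbb E\|\widehat f-A\beta\|^2\ge(1-\varepsilon)(\ln p)\big[R^*(\rho,\sigma)+C_0\tau\big].$$
This remains true if $\sigma$ is known and $\rho$ is revealed once the rows have been chosen.

The last sentence shows that the loss comes from the sampling itself. It therefore also applies to multitask regression, where one sensor placement must serve tasks with different NSRs.

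## IV. Examples

### A. The Estimator

Let $A=cI$ and $V^2=\min_\pi\operatorname{Tr}M(\pi)^{-1}$. By the Gauss–Markov theorem, $V=\min\{|G|:GX=I\}$.

If $t=\|I-GX\|<1$, then $(GX)^{-1}G$ is a left inverse of $X$, so $|G|\ge(1-t)V$. Equality holds for a multiple of the best left inverse. Hence
$$\Phi=c^2\min_{0\le t\le1}\{\rho^2t^2+\tau V^2(1-t)^2\}=c^2\,\frac{\rho^2\tau V^2}{\rho^2+\tau V^2}.$$
For estimating $\beta$, the $A$-optimal scores therefore solve (3) at every NSR. Only the amount of shrinkage changes.

### B. The Predictor

Let $H=XX^\dagger$. The feasible point $G=H/\sqrt n$ of (3) has no bias, and its scores are proportional to $\sqrt{H_{l,l}}$. These are the square-root leverage scores of [1].

The optimum can look very different. Let $X=\operatorname{diag}(s_1,\dots,s_n)$ with $s_l>0$, so that all leverage scores are equal. The constraint $\|A-GX\|\le t/\sqrt n$ forces $\|g_l\|\ge(1-t/s_l)_+/\sqrt n$, and a diagonal $G$ attains this bound. Thus
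$$\Phi=\frac1n\min_{t\ge0}\Big\{\rho^2t^2+\tau\Big(\sum_l(1-t/s_l)_+\Big)^2\Big\},\qquad\pi_l\propto(1-t/s_l)_+ .$$
Here the NSR decides which rows are worth measuring at all.

## V. Conclusions

Program (3) gives the minimax MSE of sampled linear regression and the scores that attain it. Two rounds of sampling attain this error without knowledge of the NSR, whereas one round loses a factor $(1+o(1))\ln p$ in the worst case. This answers the closing question of [1] when the budget is large compared with the effective dimension. We have not optimized $C_\varepsilon$. Our results do not give sharp constants for budgets comparable to $d$, and they do not cover settings in which a row can be measured only once.

## Appendix

We use two elementary facts.

**(F1)** If $Y^TY\preceq Z^TZ$, then $Y=WZ$ with $\|W\|\le1$. One may take $W=YZ^\dagger$.

**(F2)** $\Sigma(G+G',w+w')\preceq\Sigma(G,w)+\Sigma(G',w')$. This follows by applying $(a+a')^2/(b+b')\le a^2/b+a'^2/b'$ to each term of the quadratic form.

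Put $M_0=M(\pi^0)$. By (1) and (F1), $A=WM_0^{1/2}$ with $\|W\|\le1$. For a spectral projector $P$ of $M_0$, the matrix $G=WPM_0^{\dagger/2}X^T\operatorname{diag}(\pi^0)$ satisfies
$$GX=WPM_0^{1/2},\qquad\Sigma(G,\pi^0)\preceq WPW^T .$$
Taking $P=I$ gives the reference matrix $G_0$.

Now let $P$ select the eigenvalues above $\nu/m$. Its rank is at most $2d$ by (2), so $|G|^2\le2d$. Also $\|A-GX\|^2\le\nu/m$. Therefore
$$\Phi(\rho,\sigma)\le(2d+1)\tau\qquad\text{when }\sigma^2\ge\nu\rho^2 .\tag{6}$$

### A. Proof of Lemma 1

Since $G_0X=A$, we have $A-\widetilde G_jX=(I-P_j)(A-G_jX)$. This proves the first claim. By (F2),
$$\Sigma(\widetilde G_j,\widetilde\pi^j)\preceq\frac{(I-P_j)\Sigma(G_j,\pi^j)(I-P_j)}{1-\varepsilon}+\frac{P_j}{\varepsilon}.$$
The two terms act on orthogonal subspaces, and each has norm at most $2\varepsilon^{-2}$. Since $\operatorname{rank}P_j\le\varepsilon^2v_j$, the trace is at most $v_j/(1-\varepsilon)+\varepsilon v_j\le(1+3\varepsilon)v_j$. ∎

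### B. Proof of Lemma 2

We use the following theorem of [21], which extends [20]. If $\|B\|\le1$, $\|B\|_F^2\le d$ with $d\ge1$, and $0<\delta<1$, then one can compute in polynomial time weights $\omega_l\ge0$, at most $Cd/\delta^2$ of them nonzero, such that
$$\|B^T\operatorname{diag}(\omega)B-B^TB\|\le\delta .$$

Put $M=m'M(\pi)$ and $F=M+\nu I$. Let $B$ have rows
$$\sqrt{\pi_l/2}\ \big(\sqrt{m'}\,x_l^TF^{\dagger/2},\ 1\big).$$
Each of its two column blocks has squared norm at most $1/2$, so $\|B\|\le1$. By (2) and $m'\le m$, we have $\|B\|_F^2\le(d+1)/2\le d$.

Apply the theorem with $\delta=\varepsilon/2$, and set $w_l=m'\pi_l\omega_l$. The two diagonal blocks of the conclusion give
$$M(w)\succeq M-\varepsilon F,\qquad\sum_lw_l\le(1+\varepsilon)m' .$$
Measure row $l$ exactly $\lceil w_l\rceil$ times. The resulting multiset $S$ has the claimed size, and its data matrix $X_S$ satisfies
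$$(1-\varepsilon)M\preceq X_S^TX_S+\varepsilon\nu I .$$

Write $\Pi=\operatorname{diag}(\pi)$ and $a=\sqrt{(1-\varepsilon)m'}$. By (F1), there are $U,V$ with
$$a\Pi^{1/2}X=UX_S+\sqrt{\varepsilon\nu}\,V,\qquad UU^T+VV^T\preceq I .$$
Given the responses $y_S=X_S\beta+\sigma\xi$, set $z=a^{-1}G\Pi^{\dagger/2}Uy_S$. Then
$$z-GX\beta=a^{-1}G\Pi^{\dagger/2}\big(\sigma U\xi-\sqrt{\varepsilon\nu}\,V\beta\big).$$
The vector in parentheses has second moment
$$\sigma^2UU^T+\varepsilon\nu V\beta\beta^TV^T\preceq\sigma^2I .$$
Since $G\Pi^\dagger G^T=\Sigma(G,\pi)$, the lemma follows. ∎

### C. Proof of Lemma 3

The number of measurements is at most
$$(1+\varepsilon)\big(2\varepsilon+1-6\varepsilon\big)m+\varepsilon m+2+Cd/\varepsilon^2\le(1-2\varepsilon)m+2+Cd/\varepsilon^2 .$$
This is at most $m$ when the constant in the assumption $m\ge Cd/\varepsilon^3$ is large enough.

For $j\ge1$, define
$$b_j=(\widetilde G_jX-A)\beta,\qquad r_j=\|b_j\|^2+\tau v_j .$$
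We show that (5) estimates $r_j$, up to a term that does not depend on $j$.

*First-round errors.* For $j\ge0$, put $\eta_j=z_j-\widetilde G_jX\beta$ and $Q_j=\mathbb E\,\eta_j\eta_j^T$, and define $\eta'_j$ likewise. The family $(\eta_j')$ is an independent copy of $(\eta_j)$.

The first-round scores are at least $\widetilde\pi^j/(2(j+1)^2)$ in every coordinate. Lemma 2 therefore gives
$$Q_j\preceq4(j+1)^2\varepsilon^{-1}\tau\,\Sigma(\widetilde G_j,\widetilde\pi^j).$$
With $\kappa_j=8(j+1)^2\varepsilon^{-3}$, Lemma 1 yields, for $j\ge1$,
$$\|Q_0\|\le\kappa_j\tau,\qquad\|Q_j\|\le\kappa_j\tau,\qquad\operatorname{Tr}Q_j\le\kappa_j\tau v_j .$$

*The inner product.* Since $z_j-z_0=b_j+\eta_j-\eta_0$,
$$\langle z_j-z_0,z_j'-z_0'\rangle=\|b_j\|^2+\langle\eta_0,\eta_0'\rangle+\Delta_j,$$
where
$$\Delta_j=\langle b_j,\eta_j-\eta_0+\eta_j'-\eta_0'\rangle+\langle\eta_j,\eta_j'\rangle-\langle\eta_j,\eta_0'\rangle-\langle\eta_0,\eta_j'\rangle .$$
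Each of the four linear terms has second moment at most $\kappa_j\tau\|b_j\|^2$. By independence, each bilinear term has second moment $\operatorname{Tr}(Q_j^2)$ or $\operatorname{Tr}(Q_jQ_0)$, which is at most $\kappa_j^2\tau^2v_j$. Hence
$$\mathbb E\Delta_j^2\le49\kappa_j^2\tau r_j .$$

The variable $\Delta_j$ is a polynomial of degree at most two in Gaussian variables. Hypercontractivity [22, Ch. 5] gives $\mathbb E\Delta_j^4\le81(\mathbb E\Delta_j^2)^2$. Using $(|x|-a)_+\le x^4/a^3$ for $a>0$, and $r_j\ge\tau v_j$, we obtain
$$\sum_{j\ge1}\mathbb E\big(|\Delta_j|-\varepsilon r_j\big)_+\le\frac{C\tau}{\varepsilon^3}\sum_{j\ge1}\frac{\kappa_j^4}{v_j}\le C_\varepsilon\tau .$$
The last step holds because $\kappa_j$ grows polynomially and $v_j$ grows geometrically.

*The noise estimate.* Put $\chi=\widehat\sigma^2/\sigma^2$. This is a normalized chi-square variable with at least $\varepsilon m$ degrees of freedom, so $\mathbb E(\chi-1)^4\le C/(\varepsilon m)^2$. Since $v_j\le m^2$,
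$$|\widehat\sigma^2v_j/m-\tau v_j|\le\varepsilon r_j+\tau m^2(|\chi-1|-\varepsilon)_+ .$$
The last term has expectation at most $C\tau/\varepsilon^5$.

*Selection.* Let
$$Y=\sum_{j\ge1}(|\Delta_j|-\varepsilon r_j)_++\tau m^2(|\chi-1|-\varepsilon)_+ .$$
Then $\mathbb EY\le C_\varepsilon\tau$. For every $j\ge1$, criterion (5) differs from $r_j+\langle\eta_0,\eta_0'\rangle$ by at most $2\varepsilon r_j+Y$. Therefore
$$(1-2\varepsilon)r_{\hat\jmath}\le(1+2\varepsilon)\min_jr_j+2Y.\tag{7}$$

*Second round.* Condition on the first round. The final error is $b_{\hat\jmath}+\eta$, where Lemmas 1 and 2 give
$$\mathbb E\|\eta\|^2\le(1+C\varepsilon)\tau v_{\hat\jmath},\qquad\|\mathbb E\eta\|^2\le\|\mathbb E\eta\eta^T\|\le C\tau/\varepsilon^2 .$$
Since $2\langle b_{\hat\jmath},\mathbb E\eta\rangle\le\varepsilon\|b_{\hat\jmath}\|^2+\|\mathbb E\eta\|^2/\varepsilon$, the conditional MSE is at most $(1+C\varepsilon)r_{\hat\jmath}+C_\varepsilon\tau$. Take expectations, and apply (7) and the first claim of Lemma 1. ∎

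### D. Proof of Theorems 1 and 2

*Upper bound.* The list (4) satisfies the assumptions of Lemma 3. Put $t_j=\|A-G_jX\|$, and let $G^*$ solve (3). By (6), $|G^*|^2\le v_J$. Hence some $j$ satisfies
$$|G^*|^2\le v_j\le(1+\varepsilon)|G^*|^2+1 .$$
For this $j$, we have $t_j\le\|A-G^*X\|$. Consequently,
$$\min_j\{\rho^2t_j^2+\tau v_j\}\le(1+\varepsilon)\Phi+\tau .\tag{8}$$
By Lemma 3, the two-round strategy has MSE at most $(1+C\varepsilon)\Phi+C_\varepsilon\tau$ on the ball $\|\beta\|\le\rho$. After rescaling $\varepsilon$, this is the upper bound of Theorem 1. Together with the lower bound below, it also proves Theorem 2.

*A truncation inequality.* Suppose $\beta$ is random and $\mathbb P(\|\beta\|>\rho)\le\delta$. Let $\mathcal D$ denote the data together with the strategy's internal randomness. Suppose that, given $\mathcal D$, the vector $A\beta$ is Gaussian with covariance of trace at least $T\ge0$.

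Put $Z=\|\widehat f-A\beta\|^2$. Every real Gaussian variable $g$ satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$, so Minkowski's inequality gives $\mathbb E[Z^2\mid\mathcal D]\le3\,\mathbb E[Z\mid\mathcal D]^2$. By Cauchy–Schwarz,
$$\mathbb E[Z\,1_{\|\beta\|\le\rho}\mid\mathcal D]\ge\mathbb E[Z\mid\mathcal D]\Big(1-\sqrt{3\,\mathbb P(\|\beta\|>\rho\mid\mathcal D)}\Big)_+ .$$
Since $\mathbb E[Z\mid\mathcal D]\ge T$, Jensen's inequality gives
$$\mathbb E[Z\,1_{\|\beta\|\le\rho}]\ge(1-\sqrt{3\delta})\,T.\tag{9}$$
The left side is at most the worst-case MSE on the ball.

*A prior that is hard for every design.* We may assume $\rho>0$ and $\varepsilon<1/5$. The function
$$\operatorname{Tr}\big[(A-GX)K(A-GX)^T\big]+\tau|G|^2\tag{10}$$
is convex in $G$ and affine in $K$. Its maximum over the compact convex set $\{K\succeq0:\operatorname{Tr}K\le\rho^2\}$ is the objective of (3). By the minimax theorem, there is a $K$ in this set for which (10) is at least $\Phi$ for every $G$.

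Let $\Psi(K,w)$ be the posterior covariance of $A\beta$ when $\beta\sim\mathcal N(0,K)$ and each $x_l^T\beta$ is observed with noise variance $\sigma^2/w_l$. The posterior mean is linear, so
$$\operatorname{Tr}\Psi(K,w)=\min_G\Big\{\operatorname{Tr}\big[(A-GX)K(A-GX)^T\big]+\sigma^2\operatorname{Tr}\Sigma(G,w)\Big\}.\tag{11}$$

Take any active strategy, and let $N_l$ count its measurements of row $l$. After it finishes, add to $\mathcal D$ independent observations with weights $\varepsilon m\pi^0$. The total weights are $w=N+\varepsilon m\pi^0$. Given the past, the choice of a row does not depend on $\beta$. Hence the posterior under a Gaussian prior is the same as for the fixed design $w$.

Since $\sum_lw_l\le(1+\varepsilon)m$, equations (10) and (11) give
$$\operatorname{Tr}\Psi(K,w)\ge\Phi/(1+\varepsilon).$$
Applying $G_0$ to the added observations estimates $A\beta$ with error covariance at most $(\tau/\varepsilon)I$. Thus
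$$\Psi(K,w)\preceq(\tau/\varepsilon)I .$$

*Concentrating the prior.* Obtain $K_1$ from $K$ by setting to zero all eigenvalues above $\varepsilon^4\rho^2$. There are at most $\varepsilon^{-4}$ of them. This amounts to conditioning on that many coordinates of $\beta$. Therefore $\Psi(K,w)-\Psi(K_1,w)$ has rank at most $\varepsilon^{-4}$ and lies between $0$ and $(\tau/\varepsilon)I$.

Put $K_2=(1-\varepsilon)K_1$. By (11), for every possible $w$,
$$\operatorname{Tr}\Psi(K_2,w)\ge(1-\varepsilon)\operatorname{Tr}\Psi(K_1,w)\ge(1-2\varepsilon)\Phi-\varepsilon^{-5}\tau .$$
Under the prior $\mathcal N(0,K_2)$, the variable $\|\beta\|^2$ has mean at most $(1-\varepsilon)\rho^2$ and variance $2\operatorname{Tr}K_2^2\le2\varepsilon^4\rho^4$. Chebyshev's inequality gives $\mathbb P(\|\beta\|>\rho)\le2\varepsilon^2$. By (9),
$$R^*\ge(1-\sqrt6\,\varepsilon)\big((1-2\varepsilon)\Phi-\varepsilon^{-5}\tau\big)_+\ge(1-5\varepsilon)\Phi-\varepsilon^{-5}\tau .\qquad∎$$

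### E. Proof of Theorem 3

Put $\gamma=1+\varepsilon$. We prove both parts for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$ in the conclusions. Rescaling then gives the statements.

**Part (a).** Start from the list (4). Set $c_k=1-1/\gamma$ for $1\le k<J$, and $c_J=1$. Since $1-1/\gamma\le\ln\gamma$ and $v_J\le6d$,
$$\Lambda:=\sum_{k=1}^Jc_k\le1+\ln v_J\le\ln d+3 .$$
Define
$$\bar\pi=\frac1\Lambda\sum_{k=1}^Jc_k\pi^k,\qquad\bar G_j=\sum_{k=j}^Jc_k\gamma^{j-k}G_k .$$
The coefficients in $\bar G_j$ sum to one, and $t_k$ is nonincreasing. Hence $\|A-\bar G_jX\|\le t_j$. By (F2),
$$\operatorname{Tr}\Sigma(\bar G_j,\bar\pi)\le\Lambda\sum_{k=j}^Jc_k\gamma^{2(j-k)}v_k=\Lambda v_j .$$

Apply Lemma 3 to the list $(\bar G_j,\bar\pi,\Lambda v_j)$. All candidates have the same scores, so the second sampling set does not depend on the first responses. The strategy therefore needs only one round. By (8), its MSE is at most $\Lambda[(1+C\varepsilon)\Phi+C_\varepsilon\tau]$. The lower bound of Theorem 1 finishes the proof.

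**Part (b).** We construct rows of several levels, where rows that carry more signal also carry more interference. Put
$$L=\Big\lfloor\frac{(1-\varepsilon)\ln p}{\ln\gamma}\Big\rfloor,\qquad D=\Big\lfloor\frac p{L+1}\Big\rfloor ,$$
and, for $1\le k\le L$,
$$a_k=\gamma^{(L-k)/2},\qquad h_k=p^{-3k},\qquad V_k=D/a_k^2 .$$
Then $a_k^2\le p^{1-\varepsilon}$, $V_k\le p$, and $\min_kV_k\to\infty$ as $p\to\infty$.

Use an orthonormal basis $e_i,e_{ik}$, with $i\le D$ and $k\le L$. The rows of $X$ are $u$ copies of each $e_i$, together with the *level-$k$ rows*
$$a_ke_i+h_ke_{ik}.$$
Thus $n=D(u+L)$, and $A^TA\to D^{-1}\sum_ie_ie_i^T$ as $u\to\infty$.

*The benchmark.* For a given $k$, let $G$ have column $Ae_i/a_k$ at each level-$k$ row and zero columns elsewhere. As $u\to\infty$,
$$|G|^2\to V_k,\qquad\|A-GX\|^2\to h_k^2/(a_k^2D).$$
Fix $u$ so large that $u/(u+L)\ge1-\varepsilon$ and, for every $k$, $|G|^2\le\gamma V_k$ and $\|A-GX\|\le h_k$.

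With $\rho_k^2=\tau/h_k^2$, we get $\Phi(\rho_k,\sigma)\le\tau(1+\gamma V_k)$. For large $p$, Theorem 1 with $\nu=0$ and $d=p$ gives
$$R^*(\rho_k,\sigma)+C_0\tau\le(1+C\varepsilon)\tau V_k .\tag{12}$$

*An undersampled level.* Fix a one-round strategy. Let $q_j$ be the expected fraction of its budget spent at level $j$, counting the copies of $e_i$ as level $L$. Put
$$\theta_k=\sum_{j\ge k}\gamma^{k-j}q_j .$$
Then $\sum_k\theta_k\le\gamma/\varepsilon$. Also $\varepsilon L\ge L\ln\gamma\ge(1-\varepsilon)\ln p-1$. For large $p$, some $k$ therefore satisfies
$$\theta_k+1/p\le(1+C\varepsilon)/\ln p .\tag{13}$$

*The error at that level.* Use the prior $\mathcal N(0,s^2I)$ with $s^2=\varepsilon^2\rho_k^2/p$. Markov's inequality gives $\mathbb P(\|\beta\|>\rho_k)\le\varepsilon^2$.

Condition on the sampling set, which is independent of $\beta$. Let $N_{i0}$ count the measurements of $e_i$, and let $N_{ij}$ count those of $a_je_i+h_je_{ij}$. The average of the latter responses is $a_j\beta_i$ plus independent Gaussian noise of variance $h_j^2s^2+\sigma^2/N_{ij}$. The posterior precision of $\beta_i$ is thus at most
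$$\frac1{s^2}\Big(1+\sum_{j<k}\frac{a_j^2}{h_j^2}\Big)+\frac1{\sigma^2}\Big(N_{i0}+\sum_{j\ge k}a_j^2N_{ij}\Big).$$
The first term is at most $Lp^{-4}/(\varepsilon^2\tau)$, which is at most $1/(p\tau V_k)$ for large $p$. The second term, averaged over $i$ and over the sampling set, equals $\theta_k/(\tau V_k)$. By Jensen's inequality, the posterior variance of $\beta_i$, averaged in the same way, is at least
$$\frac{\tau V_k}{\theta_k+1/p}.$$

Finally, $A^TA\succeq(1-\varepsilon)D^{-1}\sum_ie_ie_i^T$. Apply (9) for each sampling set, average, and use (13):
$$\sup_{\|\beta\|\le\rho_k}\mathbb E\|\widehat f-A\beta\|^2\ge(1-C\varepsilon)(\ln p)\,\tau V_k .$$
This holds for every estimator, including one that knows $\rho_k$ and $\sigma$. Comparing with (12) proves the claim. ∎
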